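# Convergence and Sharp Complexity of the Feasible Conjugate Gradient Method for $\mathcal B$-Eigenpairs of Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the feasible conjugate gradient (FCG) method of Xu, Li and Li, for which a subsequence of the residuals is known to tend to zero. Without changing the method, we prove that its iterates converge to a single $\mathcal B$-eigenvector, and do so linearly for almost every tensor. A residual of at most $\varepsilon$ is reached within $O(\varepsilon^{-1})$ iterations, uniformly over initial points and normalized tensors of a given order and dimension, and within $O(\log\varepsilon^{-1})$ iterations on average. For Z-eigenpairs of any order $m\ge3$, the worst-case number of iterations is $\Theta(\varepsilon^{-1})$ in each fixed dimension and $\Theta(\varepsilon^{-2})$ when the dimension is unrestricted.

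## 1. Introduction

For integers $m,n\ge2$, let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors $\mathcal A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$. We identify $\mathcal A$ with the form
$$\mathcal Ax^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},$$
and write its gradient as $m\mathcal Ax^{m-1}$. Vectors carry the Euclidean norm, and $\|\mathcal A\|:=\max_{\|x\|=1}|\mathcal Ax^m|$. Throughout, $\mathcal B\in\mathbb S^{[m',n]}$ has even order and satisfies $\mathcal Bx^{m'}>0$ for $x\ne0$.

**Definition 1** (Chang et al., 2009; Cui et al., 2014). A pair $(x,\lambda)\in\mathbb R^n\times\mathbb R$ is a $\mathcal B$-eigenpair of $\mathcal A$ if
$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m'-1},\qquad \mathcal Bx^{m'}=1.$$

**Remark 1.** The choice $\mathcal Bx^2=x^\top x$ gives Z-eigenpairs. For even $m$, the choice $\mathcal Bx^m=\sum_i x_i^m$ gives H-eigenpairs (Qi, 2005).

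Xu, Li and Li (2023) derived the FCG method for this problem from the three-term Polak–Ribière–Polyak (PRP) method of Zhang et al. (2006). Their main theorem says that the residual norms have lower limit zero. They also state that every accumulation point is an eigenvector, although the lower limit alone yields only one such point. Their analysis uses a constant trial steplength, whereas their experiments use one based on the Hessian.

More is known for related methods. For tensor eigenvalues, Chen et al. (2016) and Kileel and Pereira (2019) proved convergence of the iterates of a gradient method and of the shifted power method, respectively, by the Łojasiewicz inequality; Hu and Li (2018) proved generic linear convergence of the higher order power method. For the unconstrained three-term PRP method, Sun and Liu (2014) and Li and Zhou (2014) strengthened global convergence under other line searches, the latter with a local linear rate.

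As for complexity, Boumal et al. (2019) gave an $O(\varepsilon^{-2})$ bound for Riemannian gradient descent; Josz (2023) obtained an $o(1/k)$ rate for the smallest gradient norm of the gradient method with small steps on a fixed definable function; Chan-Renous-Legoubin and Royer (2022) and Mohammad et al. (2026) obtained $O(\varepsilon^{-2})$ bounds for conjugate gradient methods with restarts. These bounds rest on controlling the search direction by the gradient at every iteration. The FCG method has no safeguard of this kind.

In this paper, we replace such control by a product inequality over the whole run. It yields the following results for both trial steplengths.

* The iterates have finite length and converge, with rates, for every $\mathcal A$ and $\mathcal B$ (Theorem 2).
* The complexity is $O(\varepsilon^{-1})$, with an explicit constant uniform over $\|\mathcal A\|\le1$, and $O(\log\varepsilon^{-1})$ on average. For Z-eigenpairs it is also $O(\varepsilon^{-2})$ uniformly in $n$ (Theorem 3).
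* Both worst-case exponents are exact for every $m\ge3$. For $m\ge4$, the constant in the $O(\varepsilon^{-1})$ bound must grow exponentially with $n$ (Theorem 4 and Example 3).

Section 2 recalls the method. Section 3 proves convergence and the upper bounds. Section 4 constructs tensors that give the lower bounds, and Section 5 concludes.

## 2. The Feasible Conjugate Gradient Method

Let $\phi(x)=\mathcal Bx^{m'}$ and $\|x\|_{\mathcal B}=\phi(x)^{1/m'}$. The set $\mathbb B=\{\phi=1\}$ is a compact smooth hypersurface. The $\mathcal B$-eigenvectors are the critical points on $\mathbb B$ of
$$f(x)=\tfrac1m\mathcal Ax^m.$$
The function $h(x)=f(x/\|x\|_{\mathcal B})$ is analytic off the origin. At $x\in\mathbb B$ its gradient is the residual
$$F(x)=\mathcal Ax^{m-1}-(\mathcal Ax^m)\mathcal Bx^{m'-1}
=\big(I-(\mathcal Bx^{m'-1})x^\top\big)\mathcal Ax^{m-1},\tag{2.1}$$
and we denote its Hessian by $H(x)$. On $\mathbb B$ we have $F(x)^\top x=0$, and $F(x)-\nabla f(x)$ is normal to $\mathbb B$.

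For $x\ne0$, the linear map $\mathcal A\mapsto\mathcal Ax^{m-1}$ is onto $\mathbb R^n$, as one sees by taking $x$ along the first axis of an orthonormal basis. By (2.1), the map $\mathcal A\mapsto F(x)$ therefore has rank $n-1$ for every $x\in\mathbb B$.

**Algorithm 1** (The FCG method; Xu, Li and Li, 2023). Choose $\rho,\sigma_1\in(0,1)$, $\sigma_2,\delta>0$ and $x_0\in\mathbb B$. Write $g_k=F(x_k)$ and $\lambda_k=\mathcal Ax_k^m$. While $g_k\ne0$, perform the following steps.

1. Set $d_0=-g_0$. For $k\ge1$, set $y_{k-1}=g_k-g_{k-1}$ and
$$d_k=-g_k+\frac{(g_k^\top y_{k-1})d_{k-1}-(g_k^\top d_{k-1})y_{k-1}}{\|g_{k-1}\|^2}.\tag{2.2}$$
2. Take $\delta_k=\delta$ or, when it is defined, $\delta_k=|g_k^\top d_k|/|d_k^\top H(x_k)d_k|$.
3. Let $\alpha_k$ be the largest $\alpha\in\{\delta_k\rho^i:i=0,1,\ldots\}$ such that
$$h(x_k+\alpha d_k)\le f(x_k)+\sigma_1\alpha g_k^\top d_k-\sigma_2\alpha^2\|d_k\|^2.\tag{2.3}$$
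4. Set $x_{k+1}=(x_k+\alpha_kd_k)/\|x_k+\alpha_kd_k\|_{\mathcal B}$.

By (2.2), $g_k^\top d_k=-\|g_k\|^2$. Hence $\|d_k\|\ge\|g_k\|$. Also $g_k^\top(x_k+\alpha d_k)<0$ for $\alpha>0$, so no trial point is zero.

**Remark 2.** Replacing $(\mathcal A,\delta,\sigma_2)$ by $(\mathcal A/c,c\delta,\sigma_2/c)$ with $c>0$ leaves the iterates unchanged. We therefore assume from now on that $\|\mathcal A\|\le1$.

The next proposition gives estimates that hold for steps of any size.

**Proposition 1.** *There is $L>0$, depending only on $m$ and $\mathcal B$, with the following property. If $x\in\mathbb B$, $x+s\neq0$ and $x^+=(x+s)/\|x+s\|_{\mathcal B}$, then*
$$\begin{gathered}\|x^+-x\|\le L\|s\|,\qquad \|F(x^+)-F(x)\|\le L\|s\|,\\
|f(x^+)-f(x)-F(x)^\top s|\le\tfrac L2\|s\|^2.\end{gathered}\tag{2.4}$$
*For Z-eigenpairs, $L=9m$ works for every $n$, and $\|x^+-x\|\le2\|s\|$.*

*Proof.* Let $r=\frac12\min_{\mathbb B}\|x\|$. On the closed $r$-neighbourhood of $\mathbb B$, the first two derivatives of $z/\|z\|_{\mathcal B}$, $F(z/\|z\|_{\mathcal B})$ and $h(z)$ are bounded uniformly over $\|\mathcal A\|\le1$. This gives (2.4) for $\|s\|\le r$. For $\|s\|>r$, it follows from the uniform boundedness of $x$, $f$ and $F$ on $\mathbb B$.

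In the Z-case,
$$\|x^+-x\|\le\big|1-\|x+s\|\big|+\|s\|\le2\|s\|.$$
By a theorem of Banach (1938), $\|\mathcal A\|$ equals the norm of the associated multilinear form. Thus $\|F\|\le1$ on the sphere, and the Jacobian of $F$ has norm at most $(m-1)+m+1=2m$ on the unit ball. The second estimate follows with constant $4m$. If $\|s\|\le\frac12$, the identity $\nabla h(x+s)=F(x^+)/\|x+s\|$ gives
$$\|\nabla h(x+s)-F(x)\|\le2(4m+1)\|s\|\le9m\|s\|,$$
and integration gives the third estimate. If $\|s\|>\frac12$, its left side is at most $1+\|s\|\le6\|s\|^2$. ∎

**Remark 3.** The last estimate in (2.4) implies $\|H(x)\|\le L$. Hence both choices in step 2 satisfy
$$\delta_k\ge\delta_*\|g_k\|^2/\|d_k\|^2,\qquad\delta_*:=\min\{\delta,1/L\}.\tag{2.5}$$
No upper bound on $\delta_k$ will be needed.

## 3. Convergence Analysis

In this section, we prove convergence of the iterates and bound
$$N(\varepsilon):=\min\{k:\|F(x_k)\|\le\varepsilon\}.$$
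Write $f_k=f(x_k)$, $\Delta_k=f_k-f_{k+1}$ and $s_k=\alpha_k\|d_k\|$. By (2.3),
$$\Delta_k\ge\sigma_2s_k^2>0.\tag{3.1}$$
We use the constants
$$a=\min\Big\{\delta_*,\frac{2\rho(1-\sigma_1)}{L+2\sigma_2}\Big\},\qquad
\Gamma=L+\frac1a,\qquad\kappa=\frac{\sigma_2}{\Gamma^2}.$$

The following lemma says that the decrease is at least $\kappa\|g_k\|^2$ in geometric mean.

**Lemma 1.** *If Algorithm 1 performs at least $N$ iterations, then*
$$\prod_{k=0}^{N-1}\frac{\Gamma s_k}{\|g_k\|}\ge1
\qquad\text{and}\qquad
\prod_{k=0}^{N-1}\frac{\Delta_k}{\|g_k\|^2}\ge\kappa^N.\tag{3.2}$$

*Proof.* Let $t_k=\|d_k\|/\|g_k\|\ge1$, with $t_N=1$ if $g_N=0$. By (2.4), condition (2.3) holds whenever $(L/2+\sigma_2)\alpha t_k^2\le1-\sigma_1$. Either $\alpha_k=\delta_k$, or $\alpha_k/\rho$ was rejected. Together with (2.5), this gives
$$\alpha_kt_k^2\ge a.$$

The matrix $dy^\top-yd^\top$ has norm at most $\|d\|\|y\|$. Indeed, it is unchanged when $y$ is replaced by its component $y_\perp$ orthogonal to $d$, and its norm is then $\|d\|\|y_\perp\|$. Now (2.2) reads
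$$d_{k+1}=-g_{k+1}+\|g_k\|^{-2}(d_ky_k^\top-y_kd_k^\top)g_{k+1},$$
and $\|y_k\|\le L\alpha_k\|d_k\|$. Therefore
$$t_{k+1}\le1+L\alpha_kt_k^2\le\Gamma\alpha_kt_k^2=t_k\,\frac{\Gamma s_k}{\|g_k\|}.$$
Multiplying over $k<N$ and using $t_0=1\le t_N$ proves the first inequality. The second follows from (3.1). ∎

We recall the inequality of Łojasiewicz (1965). If $h$ is analytic near $z$, then there are $c>0$ and $\vartheta\in[\frac12,1)$ such that $\|\nabla h(x)\|\ge c|h(x)-h(z)|^\vartheta$ near $z$. Cover a level set $\{x\in\mathbb B:f(x)=v\}$ by finitely many such neighbourhoods. We obtain $c>0$ and $\vartheta\in[\frac12,1)$ with
$$\|F(x)\|\ge c|f(x)-v|^\vartheta
\quad\text{for all }x\in\mathbb B\text{ with }f(x)\text{ close to }v.\tag{3.3}$$

The rates below have the form familiar from Attouch and Bolte (2009). The usual proofs, going back to Absil et al. (2005), compare the decrease with the gradient at each step. Here (3.2) takes the place of that comparison.

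**Theorem 2.** *Algorithm 1 either stops at a $\mathcal B$-eigenpair, or satisfies $\sum_k\|x_{k+1}-x_k\|<\infty$ and $(x_k,\lambda_k)$ converges to a $\mathcal B$-eigenpair $(x^*,\lambda^*)$. In the latter case, let $\vartheta$ be an exponent in (3.3) for $v=\lambda^*/m$.*

1. *If $\vartheta=\frac12$, then $\lambda_k-\lambda^*$, $\|x_k-x^*\|$ and $\|F(x_k)\|$ tend to zero R-linearly.*
2. *If $\vartheta>\frac12$, then*
$$\lambda_k-\lambda^*=O\big(k^{-\frac1{2\vartheta-1}}\big),\qquad
\|x_k-x^*\|+\|F(x_k)\|=O\big(k^{-\frac{1-\vartheta}{2\vartheta-1}}\big).$$

*For each $\mathcal B$ and Lebesgue almost every $\mathcal A$, one can take $\vartheta=\frac12$ for all initial points.*

*Proof.* Suppose that the run is infinite. Let $v=\lim f_k$ and $r_k=f_k-v>0$. Since no $g_k$ vanishes, we may decrease $c$ in (3.3) so that $\|g_k\|\ge cr_k^\vartheta$ for all $k\geq 0$. Lemma 1 and the arithmetic–geometric mean inequality give
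$$c^2\kappa N\le c^2\sum_{k<N}\frac{\Delta_k}{\|g_k\|^2}
\le\sum_{k<N}\frac{r_k-r_{k+1}}{r_k^{2\vartheta}}
\le\int_{r_N}^{r_0}r^{-2\vartheta}\,dr.$$
If $\vartheta=\frac12$, then $r_N\le r_0e^{-c^2\kappa N}$, and $s_N\le(r_N/\sigma_2)^{1/2}$ decays geometrically.

If $\vartheta>\frac12$, then $r_N\le((2\vartheta-1)c^2\kappa N)^{-1/(2\vartheta-1)}$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{k=N}^{2N-1}s_k\le(Nr_N/\sigma_2)^{1/2}=O\big(N^{-\frac{1-\vartheta}{2\vartheta-1}}\big).$$
Summing over the blocks that start at $N,2N,4N,\ldots$ gives the same order for $\sum_{k\ge N}s_k$.

In both cases, $\|x_{k+1}-x_k\|\le Ls_k$ gives finite length and the stated rate of convergence to a point $x^*$. Since $\Delta_k\to0$, (3.2) rules out $F(x^*)\ne0$. The remaining rates follow from $\lambda_k-\lambda^*=mr_k$ and $\|F(x_k)\|\le L\|x_k-x^*\|$.

Finally, $\mathcal A\mapsto\nabla f(x)$ is onto for each $x\in\mathbb B$. By the parametric transversality theorem, all critical points of $f|_{\mathbb B}$ are nondegenerate for almost every $\mathcal A$. Near such a point $z$, we have $|f(x)-f(z)|\le C\|x-z\|^2$ on $\mathbb B$, while the tangential part of $F(x)$ has norm at least $c\|x-z\|$. Thus (3.3) holds with $\vartheta=\frac12$ at every level. ∎

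The constants in Theorem 2 depend on the run. To obtain uniform bounds, we measure the set of nearly critical values. Put
$$R=\max_{x\in\mathbb B}\|x\|,\qquad\omega=\frac{2R^m}{m},\qquad D=2(m+m')-3,\qquad K=2(nm'R+\sqrt\omega)D^n.$$
Then $|f|\le\omega/2$ on $\mathbb B$. With $|\cdot|$ denoting Lebesgue measure, define
$$E_\eta=\{x\in\mathbb B:\|F(x)\|\le\eta\},\qquad
V(\eta)=\Big|\big(f(E_\eta)+[-\eta^2,0]\big)\cap[-\tfrac\omega2,\tfrac\omega2]\Big|.$$

Part 1 of the next lemma is a version of the quantitative Sard theorem of Yomdin (1983). We obtain its constant by the talweg idea of D'Acunto and Kurdyka (2021). Part 2 is a standard covering argument.

**Lemma 2.**

1. *For all $\eta>0$, we have $V(\eta)\le\min\{\omega,K\eta\}$.*
2. *If $\mathcal A$ is random with a bounded density on $\{\|\mathcal A\|\le1\}$, then $\mathbb EV(\eta)\le C\eta^2$ for $0<\eta\le1$. Here $C$ depends only on $m$, $\mathcal B$ and the bound on the density.*

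*Proof.* The bound $V\le\omega$ is clear. Let $G=\|F\|^2$, a polynomial of degree at most $D+1$, and fix $\eta'>\eta$. Consider
$$\Psi:\mathbb B\times\mathbb R^2\to\mathbb R^n,\qquad
\Psi(x,\mu,\nu)=\nabla G(x)-\mu\nabla\phi(x)-\nu\nabla f(x).$$
By Sard's theorem, $\Psi$ has a regular value $b$ with $\eta^2+2R\|b\|<\eta'^2$. Then $\Sigma=\Psi^{-1}(b)$ is a one-dimensional manifold, possibly empty.

Let $v\in f(E_\eta)$ be a regular value of $f|_{\mathbb B}$. Almost every point of $f(E_\eta)$ is of this kind. A minimizer of $G(x)-b^\top x$ on $\{x\in\mathbb B:f(x)=v\}$ satisfies $G(x)<\eta'^2$. With its Lagrange multipliers, it gives a point of $\Sigma'=\Sigma\cap\{G<\eta'^2\}$. Since $df=F^\top dx$ along $\mathbb B$, the area formula yields
$$|f(E_\eta)|\le\int_{\Sigma'}|df|\le\eta'\sum_{i=1}^n\int_\Sigma|dx_i|
=\eta'\sum_{i=1}^n\int_{-R}^R\#(\Sigma\cap\{x_i=t\})\,dt,$$
where $x_i$ denotes the $i$th coordinate.

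For almost every $t$, the points counted are nonsingular solutions of the $n+2$ equations $\Psi=b$, $\phi=1$, $x_i=t$. The first $n$ equations have degree at most $D$. By Bézout's theorem there are at most $m'D^n$ such solutions. Letting $\eta'\downarrow\eta$ gives
$$|f(E_\eta)|\le2nm'RD^n\eta.$$

A real algebraic set in $\mathbb R^{n+1}$ defined by equations of degree at most $d$ has at most $d(2d-1)^n$ components (Milnor, 1964). The set $f(E_\eta)$ is a continuous image of $\{(x,w):\phi(x)=1,\ G(x)+w^2=\eta^2\}$. It therefore consists of at most $(D+1)(2D+1)^n\le4D^{2n}$ intervals, where we used $D\ge5$ and $n\ge2$. Hence
$$V(\eta)\le2nm'RD^n\eta+\min\{\omega,4D^{2n}\eta^2\}\le K\eta.$$

For part 2, choose an $\eta$-net $Z$ of $\mathbb B$ with $O(\eta^{1-n})$ points. If $x\in E_\eta$, $z\in Z$ and $\|z-x\|\le\eta$, then (2.4) gives $\|F(z)\|\le(1+L)\eta$ and $|f(z)-f(x)|\le(1+L/2)\eta^2$. Thus
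$$V(\eta)\le(3+L)\eta^2\,\#\{z\in Z:\|F(z)\|\le(1+L)\eta\}.$$
The map $\mathcal A\mapsto F(z)$ has rank $n-1$. By compactness, its nonzero singular values are bounded away from zero for $z\in\mathbb B$. So each $z$ is counted with probability $O(\eta^{n-1})$, which proves the claim. ∎

We can now bound the number of iterations.

**Theorem 3.** *For every $\|\mathcal A\|\le1$, $x_0\in\mathbb B$ and $\varepsilon>0$,*
$$N(\varepsilon)\le\frac2{\log(1+\kappa)}\int_\varepsilon^\infty\frac{V(\eta)}{\eta^3}\,d\eta
\le\frac1{\log(1+\kappa)}\min\Big\{\frac\omega{\varepsilon^2},\frac{2K}\varepsilon\Big\}.\tag{3.4}$$
*The middle expression is independent of $x_0$. For random $\mathcal A$ as in Lemma 2, its expectation is $O(\log\varepsilon^{-1})$ as $\varepsilon\to0$.*

*Proof.* Let $N\ge1$ be such that $\|g_k\|>\varepsilon$ for all $k<N$. The function $t\mapsto\log(1+e^t)$ is increasing and convex. Hence (3.2) and Jensen's inequality give
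$$\begin{aligned}
N\log(1+\kappa)&\le\sum_{k<N}\log\Big(1+\frac{\Delta_k}{\|g_k\|^2}\Big)
=\sum_{k<N}\int_{\|g_k\|}^\infty\frac{2\Delta_k}{\eta(\eta^2+\Delta_k)}\,d\eta\\
&\le\int_\varepsilon^\infty\frac2{\eta^3}\sum_{k<N,\ \|g_k\|\le\eta}\min\{\Delta_k,\eta^2\}\,d\eta.
\end{aligned}$$
For fixed $\eta$, the intervals $(f_k-\min\{\Delta_k,\eta^2\},f_k]$ are disjoint. Those with $\|g_k\|\le\eta$ lie in the set measured by $V(\eta)$. The last sum is therefore at most $V(\eta)$, which proves the first inequality. The other assertions follow by integrating the bounds of Lemma 2. ∎

**Remark 4.** A trial with $\alpha\|d_k\|>\sqrt{\omega/\sigma_2}$ must fail, so it can be skipped without affecting the iterates. Iteration $k$ then evaluates at most $1+\log_{1/\rho}(\sqrt{\omega/\sigma_2}/s_k)$ trials. By (3.2), the geometric mean of $s_k$ over $k<N(\varepsilon)$ is at least $\varepsilon/\Gamma$. The average number of evaluations per iteration is thus $O(\log\varepsilon^{-1})$.

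**Remark 5.** The proof of Lemma 1 also applies on $\mathbb R^n$ to any $f$ with an $L$-Lipschitz gradient, and it allows $\sigma_1=0$. It gives $N(\varepsilon)\le(f_0-\inf f)/(\kappa\varepsilon^2)$ for the unrestarted method of Zhang et al. (2006) whenever the trial steplengths satisfy (2.5).

## 4. Worst-Case Examples

In this section, we consider Z-eigenpairs and show that both exponents in (3.4) are attained. Fix $m\ge3$, the parameters of Algorithm 1 and the rule in step 2. Let $W_{m,n}(\varepsilon)$ be the supremum of $N(\varepsilon)$ over $\|\mathcal A\|\le1$ and $\|x_0\|=1$. The positive constants $c,c_0,C,\varepsilon_0$ depend only on $m$ and the parameters, and may change between occurrences.

Write $N=N(\varepsilon)$ and $\Lambda=\sum_{k<N}\|x_{k+1}-x_k\|$. Proposition 1, (3.1) and the Cauchy–Schwarz inequality give, for $N\geq1$,
$$\|x_{k+1}-x_k\|\le2\sqrt{\Delta_k/\sigma_2},\qquad
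N\ge\frac{\sigma_2\Lambda^2}{4(f_0-f_N)}.\tag{4.1}$$
Each example forces a long path along which $f$ decreases little.

### 4.1. Dimension two

**Example 1.** Let $\mathcal Ax^m=\gamma(e_1^\top x)^m$ on $\mathbb R^2$, where $\gamma=2^{m+1}\varepsilon\le1$. At $x=(\cos t,\sin t)$, we have $\|F(x)\|=\gamma|\cos^{m-1}t\,\sin t|$. This exceeds $\varepsilon$ for $t\in[\pi/6,\pi/3]$. Starting at $t=\pi/4$, we get $\Lambda\ge2\sin(\pi/24)$ and $f_0-f_N\le2\gamma/m$. Hence $N\ge c/\varepsilon$.

### 4.2. High dimension

**Example 2.** Let $q=m-2$, and define $r>0$ by $4r^2=0.74^q-0.68^q$. We construct a tensor and an initial point with
$$N\ge cn/\varepsilon\qquad\text{whenever }n\text{ is odd and }4000/r\le n\le c_0/\varepsilon.\tag{4.2}$$

Write $n=2\ell+1$. Identify $\mathbb R^n$ with the real trigonometric polynomials of degree at most $\ell$, with inner product $\langle u,w\rangle=\int uw\,d\mu$. Here $\mu$ is the uniform probability measure on $\mathbb R/2\pi\mathbb Z$, and $|t-s|$ denotes distance on this circle. The Dirichlet kernels
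$$v_s(t)=n^{-1/2}\sum_{|j|\le\ell}e^{\mathrm ij(t-s)}
=\frac{\sin(n(t-s)/2)}{\sqrt n\,\sin((t-s)/2)}$$
are unit vectors. They satisfy
$$U(t):=\langle u,v_t\rangle=\frac{u(t)}{\sqrt n},\qquad
|\langle v_s,v_t\rangle|\le\frac\pi{n|t-s|}.\tag{4.3}$$
For a weight $w$, define the form of degree $m$
$$Q_w(u)=n^{-q/2}\int w\,u^m\,d\mu=\int w\,U^qu^2\,d\mu.$$
For $\|u\|=1$ we have $|U|\le1$, so $|Q_w(u)|\le\max|w|$. Set
$$\mathcal Au^m=-\tfrac12\big(Q_1(u)+\gamma Q_{\sin}(u)\big),\qquad
\gamma=\frac{mn\varepsilon}{2r^2}.$$
Choose $c_0$ so small that $2\gamma\le0.75^q-0.74^q$ and $2\sqrt{\gamma/(m\sigma_2)}<0.06$. In particular, $\|\mathcal A\|\le1$.

*Proof of (4.2).* We first show that
$$\max_{\|u\|=1}Q_1(u)\ge0.75^q.\tag{4.4}$$
Take $u=v_0$. There are $(3n^2+1)/4$ integer triples in $[-\ell,\ell]^3$ with sum zero, so
$$\int Uu^2\,d\mu=\frac{3n^2+1}{4n^2}\ge\frac34.$$
Moreover, $U\ge0$ for $|t|\le2\pi/n$, and $|U|\le\frac12$ elsewhere by (4.3). For $z\ge-\frac34$,
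$$z^q\ge(\tfrac34)^q+q(\tfrac34)^{q-1}(z-\tfrac34).$$
This is an equality for $q=1$ and follows from convexity for $z\ge0$. In the remaining case the right side is at most $-(\frac34)^q$. Substituting $z=U$ and integrating against $u^2d\mu$ proves (4.4).

Call $s$ a *centre* of a unit vector $u$ if $|U(s)|\ge0.74$. Since $Q_1(u)\le\max|U|^q$, a centre exists whenever $Q_1(u)\ge0.74^q$. Put $b=100\pi/n\le r/12$. If $s$ is a centre and $|t-s|\ge b$, then
$$U(s)^2+U(t)^2\le1+|\langle v_s,v_t\rangle|\le1.01,
\qquad\text{so}\qquad|U(t)|\le0.68.\tag{4.5}$$
Consequently, two unit vectors whose centres are at least $b$ apart are at least $0.06$ apart.

Let $x_0$ maximize $Q_1$ on the sphere. As $Q_1$ is translation invariant, we may arrange that $t_0=0$ is a centre of $x_0$. Since $f_k\le f_0$ and $Q_1(x_k)\le Q_1(x_0)$,
$$Q_1(x_k)\ge Q_1(x_0)-2\gamma\ge0.74^q,\qquad f_0-f_k\le\gamma/m.$$
Thus each $x_k$ has a centre $t_k$. By (4.1), $\|x_{k+1}-x_k\|<0.06$, and so $|t_{k+1}-t_k|<b$.

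Next suppose that $u=x_k$ has a centre $s$ with $|s|\le r$. We show that $\|F(u)\|>\varepsilon$. Let $J=[-2r,2r]$. By (4.3),
$$\int_{J^c}v_s^2\,d\mu\le\frac{\pi}{nr}\le0.03^2.$$
Splitting $\langle u,v_s\rangle$ over $J$ and $J^c$ gives $\int_Ju^2d\mu\ge(0.74-0.03)^2>\frac12$. On $J$ we have $1-\cos t\le2r^2$, and on $J^c$ the bound (4.5) applies. Hence
$$Q_1(u)-Q_{\cos}(u)\le2r^2+2\cdot0.68^q\cdot\tfrac12,
\qquad\text{so}\qquad Q_{\cos}(u)\ge2r^2.$$
The derivative $u'$ is orthogonal to $u$, and $\|u'\|\le\ell<n/2$. Differentiating $f$ along the translates of $u$ gives
$$\langle F(u),u'\rangle=\frac\gamma{2m}Q_{\cos}(u)\ge\frac{\gamma r^2}m.$$
Therefore $\|F(u)\|>2\gamma r^2/(mn)=\varepsilon$.

It follows that $|t_N|>r$. For $0\le i\le\lfloor r/(2b)\rfloor$, let $k_i$ be the first index with $|t_{k_i}|\ge2ib$. Then $|t_{k_i}|<(2i+1)b$. These indices are strictly increasing and at most $N$, and their centres are more than $b$ apart. Thus
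$$\Lambda\ge0.06\lfloor r/(2b)\rfloor\ge cn.$$
Now (4.1) gives $N\ge cn^2/\gamma$, which is (4.2). ∎

### 4.3. Dependence on the dimension

The next example adapts the idea of Nesterov's Chebyshev–Rosenbrock function, whose long valley was analysed by Jarre (2013). We use powers of complex numbers in place of Chebyshev polynomials.

**Example 3.** Let $m\ge4$, $p=\lfloor m/2\rfloor$ and $n=2j+1$ with $j\geq1$. We construct a tensor and an initial point with
$$N\ge\frac{c\,p^j}{j\varepsilon}\qquad\text{whenever }\varepsilon\,j^{2+m/2}p^j\le c_0.\tag{4.6}$$

Write $x=(\xi,z)\in\mathbb R\times\mathbb C^j$ and $\zeta=z/\xi$. Set
$$P(\zeta)=\sum_{l=1}^j(|\zeta_l|^2-1)^2+\sum_{l=1}^{j-1}|\zeta_{l+1}-\zeta_l^p|^2,\qquad
\mathcal Ax^m=\tau\xi^m\big(P(\zeta)+\gamma\operatorname{Re}\zeta_1\big),$$
where
$$\tau=\tau_0/j^2,\qquad\gamma=4m(5j)^{m/2}p^{j-1}\varepsilon/\tau.$$
Since $\deg P\le m$, this defines a form of degree $m$. For $\gamma\le1$, estimating each term on the sphere gives
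$$\|\mathcal A\|\le\tau\big(j+4(j-1)+1\big)\le5\tau_0/j.$$
As $\Delta_k\le2\|\mathcal A\|/m$, we can fix $\tau_0=\tau_0(m,\sigma_2)\le\frac15$ so that (4.1) implies
$$\|x_{k+1}-x_k\|\le\frac1{8(p+1)\sqrt j}.\tag{4.7}$$
Then choose $c_0$ so that $\gamma\le10^{-3}$. Start at the unit vector with $\xi>0$ and $\zeta_l=\exp(\mathrm ip^{l-1}\pi/2)$. There $f_0=0$.

*Proof of (4.6).* Consider a unit vector with $\xi>0$ and $f\le0$. Then $P(\zeta)\le\gamma|\zeta_1|$. This forces $|\zeta_1|\le2$, and hence $P(\zeta)\le0.002$. Using $\xi^{-2}=1+\|\zeta\|^2$, we obtain
$$\frac12\le|\zeta_l|\le2,\qquad
\frac1{\sqrt{5j}}\le\xi\le\frac2{\sqrt j},\qquad
|z_l|\ge\frac1{5\sqrt j},\qquad
\Big|\frac{\zeta_l^p}{\zeta_{l+1}}-1\Big|<\sin0.1,\tag{4.8}$$
the last for $l<j$. By (4.7), one step cannot change the sign of $\xi$. So (4.8) holds at every iterate, by induction.

Follow the argument $\psi_l\in\mathbb R$ of $z_l$ along the run, starting from $p^{l-1}\pi/2$ and always taking the nearest branch. By (4.8) and (4.7), one step changes $\psi_l$ by at most
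$$\tfrac\pi2\cdot5\sqrt j\,\|x_{k+1}-x_k\|\le8\sqrt j\,\|x_{k+1}-x_k\|\le\frac1{p+1}.\tag{4.9}$$
The quantity $\psi_{l+1}-p\psi_l$ starts at zero and changes by at most $1$ per step. By (4.8), it is always within $0.1$ of $2\pi\mathbb Z$. It therefore stays in $[-0.1,0.1]$. Summing with weights $p^{j-1-l}$ gives
$$|\psi_j-p^{j-1}\psi_1|\le0.1\,p^{j-1}.\tag{4.10}$$

The rotations $z_l\mapsto e^{\mathrm ip^{l-1}t}z_l$ preserve $P$ and the sphere, and have speed at most $p^{j-1}$. Differentiating $f$ along them gives
$$\|F(x)\|\ge\frac{\tau\gamma\xi^m|\operatorname{Im}\zeta_1|}{mp^{j-1}}
\ge4\varepsilon|\operatorname{Im}\zeta_1|.$$
If $|\psi_1-\pi/2|\le1$, then $\operatorname{Im}\zeta_1\ge\frac12\cos1>\frac14$, so the residual exceeds $\varepsilon$.

By iteration $N$, therefore, $\psi_1$ has moved by more than $1$. By (4.10), $\psi_j$ has moved by at least $0.9\,p^{j-1}$. From (4.9) and (4.8),
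$$\Lambda\ge\frac{0.9\,p^{j-1}}{8\sqrt j},\qquad
f_0-f_N\le\frac{2\tau\gamma}m\Big(\frac2{\sqrt j}\Big)^m=8\cdot20^{m/2}p^{j-1}\varepsilon.$$
Substitution into (4.1) proves (4.6). ∎

Combining the examples with Theorem 3 gives the worst-case complexity.

**Theorem 4.** *Let $m\ge3$. For all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\min\Big\{\frac1{\varepsilon^2},\frac n\varepsilon\Big\}
\le W_{m,n}(\varepsilon)
\le C\min\Big\{\frac1{\varepsilon^2},\frac{n(2m+1)^n}\varepsilon\Big\}.\tag{4.11}$$
*Thus $W_{m,n}(\varepsilon)=\Theta(\varepsilon^{-1})$ for fixed $n$, and $W_{m,n}(\varepsilon)=\Theta(\varepsilon^{-2})$ uniformly for $n\ge1/\varepsilon$. If $m\ge4$, then also*
$$W_{m,n}(\varepsilon)\ge\frac c{(\log\varepsilon^{-1})^{3+m/2}}
\min\Big\{\frac1{\varepsilon^2},\frac{\lfloor m/2\rfloor^{n/2}}\varepsilon\Big\}.\tag{4.12}$$

*Proof.* In the Z-case, $R=1$, $\omega=2/m$, $D=2m+1$ and $L=9m$. So $\kappa$ is independent of $n$, and (3.4) gives the upper bound.

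Padding a tensor and an initial point with zeros changes neither the norm nor the run. Hence $W_{m,n}$ is nondecreasing in $n$. Example 1 gives the lower bound in (4.11) when $n<4000/r+2$. For larger $n$ and small $\varepsilon_0$, apply (4.2) in the largest odd dimension not exceeding $\min\{n,c_0/\varepsilon\}$.

For (4.12), Example 1 covers $n=2$. If $n\ge3$, take the largest integer $j\le(n-1)/2$ admissible in (4.6). For small $\varepsilon_0$ it exists and satisfies $1\le j\le C\log\varepsilon^{-1}$. By maximality, either $j\ge n/2-1$ or $p^{j+1}>c_0\varepsilon^{-1}(j+1)^{-2-m/2}$. In both cases (4.6) implies (4.12). ∎

**Remark 6.** The three examples use only (4.1). They therefore apply to any directions and steplengths for which the normalized update satisfies (3.1). Among such methods, FCG has the best possible exponent in both regimes of (4.11). We make no claim about methods that violate (3.1).

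## 5. Conclusion

A product inequality for the three-term PRP direction shows that the FCG method needs no restart or steplength cap. Its iterates always converge to a $\mathcal B$-eigenvector, though not necessarily an extreme one. For Z-eigenpairs of order at least three, its worst-case complexity is $\Theta(\varepsilon^{-1})$ in fixed dimension and $\Theta(\varepsilon^{-2})$ in high dimension. For $m\ge4$, the latter order is reached up to logarithmic factors once $n\ge2\log_2\varepsilon^{-1}$. We have not determined the exact base of the exponential dependence on $n$, nor whether that dependence is exponential for $m=3$.
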